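\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfx}{{\bf x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\intT}{\int_{\mathbb{T}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Limits of Marginal Screening for Prediction from Stationary Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted random projection, like many two-stage methods, begins by discarding predictors that have weak marginal association with the response. We study how well any such method can predict in the normal linear model with $\ell_1$-bounded coefficients and stationary Gaussian predictors with square-summable correlations, when $n\le p\le\exp(n^{\xi})$ for some $\xi<1$. Our lower bounds cover every rule that keeps each marginally negligible predictor with probability $o(1/\log p)$, whatever is done with the retained predictors. If the spectral density is positive, continuously differentiable and non-constant on an open set covering more than half of the frequencies, all such methods are inconsistent in the worst case. If it is supported in a low-frequency band covering less than half, thresholding followed by least squares is uniformly consistent, with no faithfulness condition. For fractional noise filtered to such a band, with correlations decaying like $h^{-a}$ for $1/2<a<2$, $a\ne1$, the optimal worst-case excess risk after screening is exactly of order $(\log n)^{-a}$. The threshold one half is that of sign retrieval for band-limited functions.
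\end{abstract}

\noindent{\bf Some key words:} Lower bound; Phase retrieval; Screening; Spectral density; Targeted random projection.

\noindent{\bf Short title:} Limits of Marginal Screening

\section{Introduction}\label{sec:intro}

Suppose that a response $y$ is to be predicted from $p$ strongly dependent predictors, using $n\le p$ observations. A standard first step is to drop most of the predictors whose marginal association with $y$ is weak. This paper asks how much predictive accuracy that step must cost.

Well-known methods of this kind include sure independence screening (SIS; Fan and Lv, 2008) and supervised principal components (Bair et al., 2006; Paul et al., 2008). Their theory assumes a form of faithfulness: important predictors must have appreciable marginal correlation with $y$. Mukhopadhyay and Dunson (2019), henceforth MD, propose targeted random projection (TARP), which places a randomized independence screening (RIS) step before the compressed regression of Guhaniyogi and Dunson (2015). They aim at prediction in problems where accurate selection is out of reach, and they assume only that the coefficients have bounded $\ell_1$ norm. For stationary Gaussian predictors with square-summable correlations, their Theorems 3 and 4 state posterior contraction at rates that can be polynomial in $n$, under further assumptions on the marginal utilities.

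The negative results in this literature mainly concern selection. Correlations can cancel the marginal signal of an active predictor (Fan and Lv, 2008; Wasserman and Roeder, 2009), and this is possible for every positive definite Gram matrix that is not diagonal (Genovese et al., 2009, Theorem 2). Kazemitabar et al. (2019) give conditions for support recovery. Ke et al. (2014) obtain optimal selection errors for long-memory designs by multivariate screening, and Sanyal and Prempeh (2026) give a recent structured variant of screening. These results do not settle the prediction problem, because a discarded predictor may be recoverable from those that are kept.

We show that, for stationary Gaussian predictors, the answer depends on the width of the spectrum. The lower bounds below hold for all \emph{selective} rules, which keep each marginally negligible predictor with probability $o(1/\log p)$. RIS and SIS, with their usual tuning, are selective.
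\begin{enumerate}
\item If the spectral density is positive, $C^1$ and non-constant on an open set covering more than half of the frequencies, the worst-case excess risk stays bounded away from zero (Theorem \ref{thm:wide}).
\item If it is supported in $[-\pi B,\pi B]$ with $B<1/2$, thresholding is consistent uniformly over the $\ell_1$ ball, although active predictors may be discarded (Theorem \ref{thm:narrow}).
\item For fractional noise filtered to such a band, with decay exponent $a\in(1/2,2)\setminus\{1\}$, thresholding has excess risk $O\{(\log n)^{-a}\}$, and no selective rule improves this order (Theorem \ref{thm:frac}).
\end{enumerate}
Without screening, $\ell_1$-constrained least squares has excess risk $O\{(\log p/n)^{1/2}\}$ on all of these designs (Greenshtein and Ritov, 2004). Thus, on the designs in the first and third items, no choice of projection or prior can give TARP a polynomial rate over the $\ell_1$ ball.

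The threshold comes from phase retrieval. Keeping exactly the predictors with non-zero marginal covariance is lossless for every coefficient vector if and only if, for every split of the predictors into two groups, each linear combination uncorrelated with one group lies in the span of the other. By Casazza et al. (2017, Corollary 5.6), this is \emph{norm retrieval}, a property introduced by Bahmanpour et al. (2014) as a weakening of phase retrieval (Balan et al., 2006). In statistical terms, it says that the absolute marginal covariances determine the explained variance. Thakur (2011) showed that twice the Nyquist rate, which corresponds to $B=1/2$, is the threshold for recovering a real band-limited function from unsigned samples. These uniqueness statements give no rate, and phase retrieval in infinite dimensions is never uniformly stable (Cahill et al., 2016). To our knowledge, the connection with screening and the bounds above are new.

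\section{The Framework}\label{sec:frame}

Write $\intT$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdots\,d\theta$. Fix an even spectral density $w\ge0$ with $\intT w=1$ and $\intT w^2<\infty$, and let $\rho_h=\intT e^{\ii h\theta}w$. Square integrability of $w$ is equivalent to $\sum_h\rho_h^2<\infty$, which is Assumption (B1) of MD. The data are $n$ independent copies of $(y,\bfx)$, where
\begin{equation}\label{eq:model}
y=\bfx'\beta+e,\qquad \bfx\sim N(0,\Sigma),\qquad \Sigma_{ij}=(1-\nu_n)\rho_{i-j}+\nu_n1\{i=j\},
\end{equation}
the error $e\sim N(0,1)$ is independent of $\bfx$, and $\beta\in\BB=\{b\in\mathbb R^p:\|b\|_1\le1\}$. Throughout, $n\le p\le\exp(n^\xi)$ for a fixed $\xi\in(0,1)$.

The nugget $\nu_n\in[0,1/2]$ is any sequence tending to zero. The basic case is $\nu_n=0$. The choice $\nu_n=1/p$ gives $\log|\Sigma|\ge-p\log p$, as required in Assumption (B2) of MD. Put
\[
w_n=(1-\nu_n)w+\nu_n,\qquad L_n=\log\min\{n,1/\nu_n\},
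\]
so that $L_n=\log n$ in both of these cases. Let $\mu_j=\cov(x_j,y)=(\Sigma\beta)_j$, and let $\hat r_j$ be the sample correlation of $x_j$ and $y$. The letters $c,C$ denote positive constants that do not depend on $n$, $\beta$ or the screening rule.

\subsection{Screening rules}

A screening rule is a random set $S=S_n\subset\{1,\dots,p\}$, which may depend on the data, on $\Sigma$ and on external randomization. We call it \emph{selective} if
\begin{equation}\label{eq:sel}
\eta_n:=\max\{P(j\in S):|\mu_j|\le n^{-1/2}\}=o(1/\log p)
\end{equation}
along every sequence $\beta\in\BB$ with $\beta'\Sigma\beta\ge(\log n)^{-2}$ for all large $n$. This is a weak requirement. It allows $o(p/\log p)$ false inclusions on average, with arbitrary dependence among them.

\begin{lemma}\label{lem:sel}
The following rules are selective, and so is the union of a bounded number of them.
\begin{itemize}
\item[(a)] RIS, which keeps $j$ with probability $|\hat r_j|^\delta/\max_i|\hat r_i|^\delta$, with any $\delta=\delta_n\ge2$ or with the default $\delta=\{1+\log(p/n)\}/2$ of MD.
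\item[(b)] Keeping $j$ when a test of independence, based on the observations of $(x_j,y)$, rejects at a common level $o\{(\log p)^{-2}\}$.
\item[(c)] SIS, which keeps the $k$ largest $|\hat r_j|$, with any $k\le p/(\log p)^4$.
\end{itemize}
\end{lemma}

\subsection{Measures of accuracy}

The excess risk of a fitted function $\hat f$ is $\EE(\hat f)=E_{\bfx}\{\hat f(\bfx)-\bfx'\beta\}^2$, where $\bfx$ is a new observation. We write $\EE(b)$ when $\hat f(\bfx)=\bfx'b$. Define the \emph{screening loss}
\[
V(S,\beta)=\min\{\EE(b):b_j=0\text{ for }j\notin S\}.
\]
Gaussian conditional expectations are linear, so $\EE(\hat f)\ge V(S,\beta)$ for every function $\hat f$ of the retained predictors.

MD state their results in the Hellinger distance $d$. Between the models \eqref{eq:model} with coefficients $b$ and $\beta$, a Gaussian integral gives $d^2=2-2\{1+\EE(b)/4\}^{-1/2}$. Hence
\begin{equation}\label{eq:hell}
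\min\{\EE(b),1\}/5\le d^2\le\EE(b)/4 .
\end{equation}
In particular, every posterior on coefficients supported in $S$ gives probability zero to the set $\{d^2<V(S,\beta)/5\}$.

\section{Theory on Attainable Accuracy}\label{sec:theory}

All results assume the framework of Section \ref{sec:frame}. The proofs are in the Appendix.

\subsection{The Case with a Wide Spectrum}

\noindent{\bf Assumption (C1)} There is an open set $U\subset(-\pi,\pi)$, of Lebesgue measure greater than $\pi$, on which $w$ is positive, continuously differentiable and not constant.

\begin{theorem}\label{thm:wide}
Under (C1), there are $c>0$ and $\beta_n\in\BB$ such that every selective rule satisfies
\[
P_{\beta_n}\{V(S,\beta_n)\ge c\}\to1 .
\]
\end{theorem}

\begin{remark}
Assumption (C1) holds for every stationary ARMA sequence other than white noise. Non-constancy cannot be dropped, since $w\equiv1$ gives $\mu=\beta$. When $1/w$ is integrable, each predictor has positive variance given the others, and the familiar cancellation of one marginal correlation proves the theorem. When $w$ vanishes on an interval, any finite set of terms of the stationary sequence is determined by the remaining terms. The proof therefore hides a periodic set of predictors.
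\end{remark}

\subsection{The Case with a Narrow Spectrum}

\noindent{\bf Assumption (C2)} For some $B<1/2$, $w$ vanishes outside $[-\pi B,\pi B]$.

\medskip
The rate in this case is expressed through
\[
\omega(\ell)=\sup_{h\ge1}|\rho_h|\min\{1,h/\ell\}^2 .
\]
Since $\rho_h\to0$, we have $\omega(\ell)\to0$ as $\ell\to\infty$. If $|\rho_h|\le Ch^{-a}$ with $0<a\le2$, then $\omega(\ell)\le C\ell^{-a}$.

\begin{theorem}\label{thm:narrow}
Assume (C2). Let $S=\{j:|\hat r_j|>(\log p/n)^{1/4}\}$, and let $\hat\beta$ be the least squares estimate on $S$. This rule is selective. With probability tending to one, uniformly over $\beta\in\BB$,
\[
|S|\le C(n/\log p)^{1/2}\qquad\text{and}\qquad\EE(\hat\beta)\le C\omega(L_n).
\]
Under a flat prior on the retained coefficients, the posterior probability of $\{d^2>C\omega(L_n)\}$ tends to zero in probability, uniformly over $\BB$.
\end{theorem}

\begin{remark}
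The procedure uses neither $w$ nor the ordering of the predictors. It need not keep all the active ones: $\bfx'\beta=(x_1-\Sigma_{12}x_2)/2$ has $\mu_2=0$. The proof shows that the unexplained part of the signal is almost uncorrelated with every predictor within distance $cL_n$ of a strong marginal association, whether or not that predictor is kept. This is why the rate involves correlations at lags of order $L_n$.
\end{remark}

\subsection{The Case with Fractional Noise}

The next family shows that the logarithmic rate in Theorem \ref{thm:narrow} cannot be improved, and that the two previous theorems locate a sharp transition.

\medskip
\noindent{\bf Assumption (C3)} $w(\theta)=|\theta|^{a-1}\psi(\theta)$, where $a\in(1/2,2)\setminus\{1\}$ and, for some $B\in(0,1)$, the even function $\psi\in C^\infty$ is positive on $(-\pi B,\pi B)$ and zero elsewhere.

\medskip
This is fractional noise with memory parameter $(1-a)/2$, passed through a smooth low-pass filter. It satisfies $|\rho_h|\le Ch^{-a}$. To see this, split the integral for $\rho_h$ smoothly at $|\theta|\asymp1/h$ and integrate the outer piece by parts twice.

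\begin{theorem}\label{thm:frac}
Under (C3), there are $c>0$ and $\beta_n\in\BB$ such that every selective rule satisfies
\[
P_{\beta_n}\{V(S,\beta_n)\ge cL_n^{-a}\}\to1 .
\]
\end{theorem}

Call $v_n$ the \emph{optimal rate after screening} if two statements hold. First, some fit based on a selective rule has $\EE\le Cv_n$ with probability tending to one, uniformly over $\BB$. Second, along some sequence in $\BB$, every such fit has $\EE\ge cv_n$ with probability tending to one.

\begin{corollary}\label{cor:main}
Under (C3), the optimal rate after screening is
\[
v_n=\begin{cases}\{\log\min(n,1/\nu_n)\}^{-a},&B<1/2,\\ 1,&B>1/2.\end{cases}
\]
\end{corollary}

For $B<1/2$ this combines Theorems \ref{thm:narrow} and \ref{thm:frac}. For $B>1/2$, apply Theorem \ref{thm:wide} with $U=(-\pi B,\pi B)\setminus\{0\}$, and note that the zero fit has $\EE\le1$.

\section{Discussion}\label{sec:disc}

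\noindent{\bf Consequences for TARP.} By Lemma \ref{lem:sel}(a) and \eqref{eq:hell}, Theorems \ref{thm:wide} and \ref{thm:frac} apply to both the random projection and the principal component versions of TARP. They hold for any projection dimension, any prior on the compressed coefficients and any bounded number of aggregated replicates. The contraction rate over $\BB$ cannot tend to zero under (C1), and it cannot be faster than $(\log n)^{-a/2}$ under (C3). These designs can meet the covariance assumptions of MD. The largest eigenvalue of $\Sigma$ is at most $C\sqrt p$, so (B1) and (B2) hold when $\nu_n=1/p$, $p\ge n^4$ and the projection dimension is at most $n$.

This does not formally contradict Theorems 3 and 4 of MD. Their Assumption (A1) requires $p^{-1}\sum_jx_j^2|\hat r_j|^\delta$ to have a positive limit. By \eqref{eq:conc} below, $p^{-1}\sum_jE\hat r_j^2\to0$ as $n$ and $p$ grow together, so this average tends to zero in probability. Thus (A1) excludes correlation screening in the present regime. Our results show that, on the designs above, the conclusion of those theorems fails as well.

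\medskip
\noindent{\bf A remedy.} To escape the lower bounds, a rule must keep some marginally negligible predictors with appreciable probability. Under polynomial decay, it is enough to add the neighbours of those selected. This is similar in spirit to the patching step of Ke et al. (2014).

\begin{proposition}\label{prop:pad}
Suppose $|\rho_h|\le Ch^{-a}$ with $1/2<a\le2$. For a sufficiently large constant $A_0$, let $S$ consist of all indices within distance $n^{1/(2a)}$ of $\{j:|\hat r_j|>A_0(\log p/n)^{1/2}\}$. Let $\hat\beta$ minimize the residual sum of squares over the vectors in $\BB$ supported in $S$. With probability tending to one, uniformly over $\BB$, we have $|S|\le Cn^{1+1/(2a)}$ and $\EE(\hat\beta)\le C(\log p/n)^{1/2}$.
\end{proposition}

\noindent{\bf Open cases.} We have not settled the critical bandwidth $B=1/2$, or general spectra satisfying neither (C1) nor (C2). Theorem \ref{thm:narrow} is proved for thresholding, and we do not claim that the inclusion probabilities of RIS attain its rate.

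\section{Appendix}

For a summable sequence $u$ on $\ZZ$, write $\widehat u(\theta)=\sum_ju_je^{-\ii j\theta}$. Vectors are extended by zero, so that $\var(\bfx'b)=\intT|\widehat b|^2w_n$ and $\cov(\bfx'b,x_j)=\intT e^{\ii j\theta}\widehat b\,w_n$. Assertions involving $n$ are for all large $n$. In the lower bounds we label the predictors by a set $J\supset\ZZ\cap[-p/3,p/3]$ of $p$ consecutive integers.

\subsection{Auxiliary Results}

Let $r_j=\mu_j/\var(y)^{1/2}$, and note that $1\le\var(y)\le2$. The columns of $\Sigma$ have bounded Euclidean norm. Together with the standard tail bound for Gaussian sample correlations, this gives, uniformly over $\BB$,
\begin{equation}\label{eq:conc}
\sum_j\mu_j^2\le C,\qquad P(|\hat r_j-r_j|>t)\le Ce^{-cnt^2}\quad(t>0).
\end{equation}
Hence, if $A_0$ is large and $\tau\ge A_0(\log p/n)^{1/2}$, then with probability tending to one uniformly over $\BB$,
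\begin{equation}\label{eq:sand}
\{j:|\mu_j|>3\tau\}\subset\{j:|\hat r_j|>\tau\}\subset S^+:=\{j:|\mu_j|>\tau/2\},\qquad|S^+|\le C\tau^{-2}.
\end{equation}

\begin{lemma}\label{lem:dual}
Let $G$ be a real summable sequence that vanishes on $S$, with $0<\intT|\widehat G|^2/w_n<\infty$, where $0/0=0$. Then
\[
V(S,\beta)\ge\Big(\sum_j\beta_jG_j\Big)^2\Big/\intT|\widehat G|^2/w_n .
\]
\end{lemma}

\begin{proof}
Let $b$ be supported in $S$ and put $u=\beta-b$. Then $\sum_j\beta_jG_j=\sum_ju_jG_j=\intT\widehat u\,\overline{\widehat G}$. Apply the Cauchy--Schwarz inequality with weight $w_n$.
\end{proof}

The next lemma makes a sequence vanish on a given set while barely enlarging its spectrum. Such cosine products are a classical tool for entire functions of exponential type.

\begin{lemma}\label{lem:mult}
For a finite set $F\subset\ZZ$ and an integer $s\notin F$, let
\[
\Pi_{F,s}(t)=\prod_{j\in F}\cos\frac{\pi(t-s)}{2(j-s)} .
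\]
Then $\Pi_{F,s}$ vanishes on $F$, and $|1-\Pi_{F,s}(t)|\le2(t-s)^2\sum_{j\in F}(j-s)^{-2}$. Multiplying a summable sequence by $\Pi_{F,s}$ does not increase the maximum modulus of its Fourier transform, and extends the support of the transform by at most $(\pi/2)\sum_{j\in F}|j-s|^{-1}$ on each side.
\end{lemma}

\begin{proof}
The factor indexed by $j$ vanishes at $t=j$. The inequality follows from $|1-\prod\cos z_j|\le\sum z_j^2/2$. Each factor replaces the transform by the average of its translates by $\pm\pi/\{2(j-s)\}$, multiplied by constants of modulus one.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $1\le L\le C\log n$. Let $b$ be a real sequence whose transform is $C^1$ on the circle and satisfies
\begin{equation}\label{eq:env}
|\widehat b(\theta)|+L^{-1}|\widehat b\,'(\theta)|\le C(1+L|\theta|)^{-2},\qquad|\theta|\le\pi .
\end{equation}
Its restriction $\beta$ to $J$ satisfies $\|\beta\|_1\le C$ and $\|b-\beta\|_2\le C\sqrt L/n$. Moreover, $(\Sigma\beta)_j=\intT e^{\ii j\theta}\widehat b\,w_n+o(n^{-1/2})$ uniformly in $j\in J$.
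\end{lemma}

\begin{proof}
Parseval's identity gives $\sum_j(1+j^2/L^2)b_j^2\le C/L$. The first claim follows by Cauchy--Schwarz, and the second because $|j|>n/3$ outside $J$. The error in the third is at most $(\intT w_n^2)^{1/2}\|b-\beta\|_2$.
\end{proof}

The last lemma of this subsection is a discrete form of the IMS localization formula (Cycon et al., 1987, Chapter 3).

\begin{lemma}\label{lem:ims}
Let $\beta\in\BB$, and suppose $|\mu_j|\le\zeta$ for all $j$ outside a set $A$. Put $\chi_j=\min\{1,\operatorname{dist}(j,A)/\ell\}$, with $\chi_j=1$ if $A$ is empty. Then
$\var(\sum_j\chi_j\beta_jx_j)\le\zeta+\omega(\ell)/2$.
\end{lemma}

\begin{proof}
The variance equals
\[
\sum_i\chi_i^2\beta_i\mu_i-\frac12\sum_{i,j}(\chi_i-\chi_j)^2\beta_i\beta_j\Sigma_{ij}.
\]
Now use $\chi=0$ on $A$, $|\chi_i-\chi_j|\le\min\{1,|i-j|/\ell\}$, $|\Sigma_{ij}|\le|\rho_{i-j}|$ and $\|\beta\|_1\le1$.
\end{proof}

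\subsection{Proof of Lemma \ref{lem:sel}}

Suppose $|\mu_j|\le n^{-1/2}$. The likelihood ratio of the $n$ pairs $(x_j,y)$, relative to independence with the same marginals, has second moment $(1-r_j^2)^{-n}\le4$. So every statistic $T$ of these pairs satisfies
\begin{equation}\label{eq:change}
E|T|\le2(E_0T^2)^{1/2},
\end{equation}
where $E_0$ refers to independence. This proves (b).

For (a), we have $\max_i|\mu_i|\ge\beta'\Sigma\beta\ge(\log n)^{-2}$. By \eqref{eq:conc}, $\max_i|\hat r_i|\ge(\log n)^{-2}/2$ except with probability $C\exp\{-cn/(\log n)^4\}$. For a fixed $\delta_0\in(0,\delta]$, taking $T=|\hat r_j|^{\delta_0}$ in \eqref{eq:change} gives $\eta_n\le C(\log n)^{2\delta_0}n^{-\delta_0/2}$. If $\delta\ge2$, take $\delta_0=2$ and use $\log p\le n^\xi$. If the default $\delta$ is less than $2$, then $p<e^3n$, and $\delta_0=1/2$ suffices.

For (c), let $T_j$ indicate rejection by the two-sided correlation test of level $\alpha=(\log p)^{-3}$. Given the responses, this is the $t$-test for the slope of $x_j$ on $y$. That test is unbiased, so every $T_j$ has conditional mean at least $\alpha$. Since $\var(x_j\mid y)\ge1/2$, the conditional correlation of $x_i$ and $x_j$ is at most $2(|\Sigma_{ij}|+|\mu_i\mu_j|)$ in absolute value. For independent Gaussian pairs with correlation $\varrho$, a function of the first coordinates and a function of the second have correlation at most $|\varrho|$ (Gebelein, 1941). So the conditional variance of $\sum_jT_j$ is at most $Cp^{3/2}$. By Chebyshev's inequality, $\sum_jT_j\ge p\alpha/2\ge k$ except with probability $Cp^{-1/2}\alpha^{-2}$. On this event $S\subset\{j:T_j=1\}$, and hence $\eta_n\le2\alpha^{1/2}+Cp^{-1/2}\alpha^{-2}=o(1/\log p)$.

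The claim about unions follows from the union bound. \qed

\subsection{Proof of Theorem \ref{thm:wide}}

Since $w$ is even, we may assume $U=-U$.

\begin{lemma}\label{lem:pair}
Under (C1), there are real sequences $R,G$ such that $R_jG_j=0$ for all $j$, the transforms $\widehat R,\widehat G$ are $C^\infty$ with compact support in $U$, and $\intT\widehat R\,\overline{\widehat G}/w\ne0$.
\end{lemma}

\begin{proof}
For a prime $q$, let $D=U\cap(2\pi/q)\ZZ$ and $N=|D|$. Since $U$ is open with measure greater than $\pi$, we can take $q$ so large that $2N\ge q+3$ and $w$ is not constant on $D$. Let $\mathcal V$ be the space of functions $u_j=\sum_{\theta\in D}\tilde u_\theta e^{\ii j\theta}$ on $\ZZ/q\ZZ$, and define
\[
\Lambda(u,v)=\sum_{\theta\in D}\tilde u_\theta\overline{\tilde v_\theta}/w(\theta).
\]
By Chebotarev's theorem, every square submatrix of the Fourier matrix of prime order is invertible (see Tao, 2005). So an element of $\mathcal V$ can be prescribed arbitrarily at any $N$ points, and is determined by these values. Consequently each set of size $m=q-N+1$ is the exact support of some element of $\mathcal V$, and such elements span $\mathcal V$.

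We claim that $\Lambda(u,v)\ne0$ for some $u,v$ with disjoint supports. Suppose not, and fix a set $A$ of size $m+1\le N$. If $v$ is supported in $A$, the functional $\Lambda(\cdot,v)$ annihilates every $u$ that vanishes on the support of $v$. Hence
\[
\Lambda(u,v)=\sum_{j\in A}\alpha_j(v)u_j\quad(u\in\mathcal V),\qquad\text{with }\alpha_j(v)=0\text{ whenever }v_j=0 .
\]
The evaluations at the points of $A$ are linearly independent, so $\alpha_j(v)$ is unique and conjugate-linear in $v$. It follows that $\alpha_j(v)=\lambda_j^A\overline{v_j}$ for a constant $\lambda_j^A$.

If two such sets $A,A'$ share $m$ points including $j$, an element with support $A\cap A'$ shows that $\lambda_j^A=\lambda_j^{A'}$. Any two such sets containing $j$ are linked by a chain of these exchanges, so $\lambda_j^A=\lambda_j$ does not depend on $A$. Thus $\Lambda(u,v)=\sum_j\lambda_ju_j\overline{v_j}$ for a spanning set of $v$, and hence for all $v$. Taking $u_j=v_j=e^{\ii j\theta}$ gives $1/w(\theta)=\sum_j\lambda_j$ for every $\theta\in D$. This contradiction proves the claim.

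Take $u,v$ as in the claim and extend them periodically to $\ZZ$. Let $\widehat k$ be smooth and supported in $(-\epsilon,\epsilon)$, with $\intT|\widehat k|^2=1$. Put $R_j=u_jk_j$ and $G_j=v_jk_j$. For small $\epsilon$ their transforms are compactly supported in $U$, and $\intT\widehat R\,\overline{\widehat G}/w\to\Lambda(u,v)$ as $\epsilon\to0$. Fix $\epsilon$ for which this integral is non-zero. Taking real or imaginary parts preserves disjointness and, since $U=-U$, the condition on the transforms. At least one of the four resulting pairs has a non-zero integral.
\end{proof}

\noindent{\it Choice of the coefficients.} Take $R,G$ from Lemma \ref{lem:pair}, and put $\widehat b=\widehat R/w_n$. This satisfies \eqref{eq:env} with $L=1$. After scaling $R$ by a constant, Lemma \ref{lem:trunc} gives $\beta=\beta_n\in\BB$ with $\mu_j=R_j+o(n^{-1/2})$ and
\[
\sum_j\beta_jG_j\to\lambda:=\intT\widehat R\,\overline{\widehat G}/w\ne0 .
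\]
Lemma \ref{lem:dual} with $S=\emptyset$ gives $\beta'\Sigma\beta\ge c$, so \eqref{eq:sel} applies.

\medskip
\noindent{\it Removing the false inclusions.} Let $F=\{j\in S:R_j=0\}$. Then
\[
E\sum_{j\in F}(1+|j|)^{-1}\le C\eta_n\log p\to0 .
\]
So for each fixed $\epsilon>0$, with probability tending to one, $0\notin F$ and $\sum_{j\in F}|j|^{-1}\le\epsilon$. On this event put $G^*=G\,\Pi_{F,0}$. This sequence vanishes on $F$, and it vanishes on $S\setminus F$ because $R_j\ne0$ there. If $\epsilon$ is small, Lemma \ref{lem:mult} shows that its transform is bounded and supported in a fixed compact subset of $U$. Hence $\intT|\widehat{G^*}|^2/w_n\le C$. Also, for small $\epsilon$,
\[
\Big|\sum_j\beta_j(G_j-G_j^*)\Big|\le2\epsilon\sup_jj^2|G_j|\le|\lambda|/2 .
\]
Lemma \ref{lem:dual} applied to $G^*$ gives $V(S,\beta)\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:narrow}}

The main step is to show that if two band-limited functions have a small product at the integers, they cannot both be large at nearby points.

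\begin{lemma}\label{lem:prod}
Fix $B<1/2$. There are $\kappa\in(0,1/2]$ and $C$, depending only on $B$, with the following property. Let $R$ and $G$ each have the form $t\mapsto\int e^{\ii t\theta}m(d\theta)$, for complex measures $m$ on $[-\pi B,\pi B]$ of total variation at most one. Suppose $1\le\ell\le(p-1)/2$ and $|R(j)G(j)|\le e^{-\ell}$ for $j=1,\dots,p$. Then
\[
|R(i)G(j)|\le Ce^{-2\kappa\ell}\qquad\text{for }1\le i,j\le p\text{ with }|i-j|\le\kappa\ell .
\]
\end{lemma}

\begin{proof}
Let $F=RG$. After a translation and possibly a reflection, we may assume that $i=0$ and $|F(j)|\le e^{-\ell}$ for all integers $0\le j\le\ell$. For complex $t$ we have $F(t)=\int_Kz^t\,m(dz)$, where $m$ has total variation at most one on the arc $K=\{e^{\ii\theta}:|\theta|\le2\pi B\}$. Since $B<1/2$, we can fix $\sigma\in(2\pi B,\pi)$. The domain $\Omega=\{1/2<|z|<2,\ |\arg z|<\sigma\}$ contains $K$. The principal branch of $z^t$ is holomorphic near $\overline\Omega$, and is bounded by $e^{4|t|}$ on $\overline\Omega$.

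Hilbert's lemniscate theorem states that, for a compact set with connected complement and any neighbourhood of it, some polynomial is larger in modulus everywhere outside the neighbourhood than its maximum on the set (Ransford, 1995, Section 5.5). So there are a polynomial $Q$ and $b_1>0$ with $|Q|\le e^{-b_1}$ on $K$ and $|Q|\ge1$ on $\partial\Omega$. The polynomial
\[
P_k(z)=\frac1{2\pi\ii}\oint_{\partial\Omega}v^t\,\frac{Q(v)^k-Q(z)^k}{(v-z)Q(v)^k}\,dv
\]
has degree less than $k\deg Q$. Its absolute coefficients sum to at most $Ce^{4|t|+b_2k}$, for a constant $b_2\ge\deg Q$. By Cauchy's formula, $|z^t-P_k(z)|\le Ce^{4|t|-b_1k}$ on $K$. Take $k=\lfloor\ell/(b_1+b_2)\rfloor$, so that the degree is less than $\ell$, and integrate against $m$. This gives
\[
|F(t)|\le Ce^{4|t|}(e^{-b_1k}+e^{b_2k-\ell})\le Ce^{4|t|-\alpha\ell},\qquad\alpha=b_1/(b_1+b_2).
\]

Put $\kappa=\alpha/30$ and $r=2\kappa\ell$. We may assume that neither $R$ nor $G$ vanishes identically. The functions $h_1=2r-\log|R|$ and $h_2=2r-\log|G|$ are superharmonic, and they are non-negative on $|t|\le r$ because $\pi B<2$. On the circle $|t|=r$ we have $h_1+h_2\ge\alpha\ell-C$. The Poisson kernel, relative to normalized arc length, is at least $1/3$ at points with $|t|\le r/2$. So $h_1(0)+h_2(t)\ge\alpha\ell/3-C$ at those points. That is,
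\[
\log|R(0)G(t)|\le4r-\alpha\ell/3+C=-2\kappa\ell+C .\qedhere
\]
\end{proof}

Put $\tau=(\log p/n)^{1/4}$. By \eqref{eq:conc} and Lemma \ref{lem:sel}(b), the rule is selective. We work on the event \eqref{eq:sand}, which gives the bound on $|S|$.

\medskip
\noindent{\it Bounding the screening loss.} Let $f=\bfx'\beta$, and let $g=\bfx'b$ be its residual after population regression on the predictors in $S$. Put $G_j=\cov(g,x_j)$ and $V=V(S,\beta)$. Then $V=\var g=\sum_j\beta_jG_j$. Since $G_j=0$ on $S$ and $|\mu_j|\le3\tau$ outside $S$, we have $|\mu_jG_j|\le3\tau$ for all $j$.

Restrict the spectral integrals for $\cov(f,x_j)$ and $\cov(g,x_j)$ to $[-\pi B,\pi B]$, and call the results $R(j)$ and $G(j)$. Since $\var g\le\var f\le1$, Cauchy--Schwarz shows that $R$ and $G$ have the form required in Lemma \ref{lem:prod}. It also shows that $|R(j)-\mu_j|$ and $|G(j)-G_j|$ are at most $\sqrt{\nu_n}$. Hence
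\[
|R(j)G(j)|\le3\tau+2\sqrt{\nu_n}\le e^{-\ell},\qquad\ell=(1-\xi)L_n/5 .
\]
Lemma \ref{lem:prod} now gives $|\mu_iG_j|\le\zeta^2$ for $|i-j|\le\kappa\ell$, where $\zeta=Ce^{-\kappa\ell}$.

Let $A=\{i:|\mu_i|>\zeta\}$, and define $\chi$ as in Lemma \ref{lem:ims}, with width $\kappa\ell$. If $\chi_j<1$, then $j$ lies within $\kappa\ell$ of $A$, and so $|G_j|\le\zeta$. With $f_\chi=\sum_j\chi_j\beta_jx_j$, we obtain
\[
V=\sum_j(1-\chi_j)\beta_jG_j+\cov(f_\chi,g)\le\zeta+\tfrac12\var f_\chi+\tfrac12V .
\]
By Lemma \ref{lem:ims}, $V\le3\zeta+\omega(\kappa\ell)/2$. We have $\omega(tL_n)\le t^{-2}\omega(L_n)$ for $0<t\le1$, and
\begin{equation}\label{eq:floor}
\omega(L_n)\ge\rho_1L_n^{-2}\ge\cos(\pi B)L_n^{-2}.
\end{equation}
Therefore $V\le C\omega(L_n)$.

\medskip
\noindent{\it Bounding the estimation error.} The span of $y$ and $\{x_j:j\in S^+\}$ is a non-random Gaussian space of dimension $N\le C\sqrt n$. The singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=n^{1/4}$. Then empirical and population second moments agree throughout this space up to factors $1\pm Cn^{-1/4}$. Comparing $\hat\beta$ with the population regression on $S$ gives
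\[
1+\EE(\hat\beta)\le(1+Cn^{-1/4})(1+V).
\]
By \eqref{eq:floor}, $\EE(\hat\beta)\le C\omega(L_n)$.

Finally, the posterior of the retained coefficients is $N\{\hat\beta,(X_S'X_S)^{-1}\}$, where $X_S$ is the retained design matrix. On the same event, the posterior mean of $(b-\hat\beta)'\Sigma(b-\hat\beta)$ is at most $2|S|/n=o\{\omega(L_n)\}$. Markov's inequality and \eqref{eq:hell} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:frac}}

We construct a signal whose marginal covariances are negligible outside an interval of length comparable to $L_n$. The singularity of $w$ at zero forces part of its coefficients to lie outside that interval, where Lemma \ref{lem:dual} detects them.

Put $\theta_1=\pi B/2$ and $\epsilon=B/30$. Let $L=C_0L_n$, with $C_0$ chosen below. Fix non-negative, non-zero functions $\phi_1\in C_c^\infty(-\epsilon,\epsilon)$ and $\phi_2\in C_c^\infty(1,2)$. Set $\Phi_k(\theta)=\sum_j\phi_k(j/L)e^{-\ii j\theta}$ and $\widehat\phi_k(u)=\int\phi_k(t)e^{-\ii tu}dt$. By Poisson summation, for every $N$ and $|\theta|\le\pi$,
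\begin{equation}\label{eq:poisson}
|\Phi_k(\theta)|+L^{-1}|\Phi_k'(\theta)|\le C_NL(1+L|\theta|)^{-N},\qquad L^{-1}\Phi_k(u/L)\to\widehat\phi_k(u).
\end{equation}
Fix also a real sequence $K$ whose transform is smooth and even, takes values in $[0,1]$, equals one on $|\theta|\le\theta_1/4$, and vanishes on $|\theta|\ge\theta_1/2$.

\medskip
\noindent{\it Choice of the coefficients.} With $M=\lfloor\epsilon L\rfloor$, define a real sequence $R$ by
\[
\widehat R(\theta)=4L^{2-a}\sin^2(\theta/2)\cos^{2M}(\theta/2)\,\Phi_1(\theta).
\]
It is supported in $|j|\le3\epsilon L$. Because of the cosine factor, we can choose $C_0\ge1$ so that
\begin{equation}\label{eq:tiny}
|\widehat R|+|\widehat R'|\le e^{-3L_n}\qquad\text{on }\theta_1/4\le|\theta|\le\pi .
\end{equation}
Put $\widehat b=\widehat R\widehat K/w_n$ if $\nu_n\le1/n$, and $\widehat b=\widehat R/w_n$ otherwise. In both cases $|w_n\widehat b-\widehat R|\le n^{-3}$.

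We check \eqref{eq:env}. On $0<|\theta|\le\theta_1$ we have $w_n\ge c|\theta|^{a-1}$ and $|w_n'|\le C|\theta|^{a-2}$. With $u=L\theta$, \eqref{eq:poisson} gives, for every $N$,
\[
|\widehat R|\le C_NL^{1-a}u^2(1+|u|)^{-N},\qquad|\widehat R'|\le C_NL^{2-a}|u|(1+|u|)^{-N}.
\]
So on this range $|\widehat b|+L^{-1}|\widehat b\,'|\le C|u|^{2-a}(1+|u|)^{-4}$. Since $a<2$, the function $\widehat b$ is $C^1$ at zero. On $|\theta|>\theta_1$, either $\widehat b=0$, or $\nu_n=e^{-L_n}$ and \eqref{eq:tiny} gives $|\widehat b|+|\widehat b\,'|\le Ce^{-L_n}$. This proves \eqref{eq:env}.

After scaling $\phi_1$ down by a constant, Lemma \ref{lem:trunc} gives $\beta=\beta_n\in\BB$ with
\begin{equation}\label{eq:weak}
|\mu_j|\le n^{-1/2}\qquad\text{for }j\in J,\ |j|>3\epsilon L .
\end{equation}

\noindent{\it A test sequence.} Let $G^0_t=\sum_s\phi_2(s/L)K_{t-s}$, whose transform is $\Phi_2\widehat K$. By \eqref{eq:poisson} and $a<2$,
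\begin{equation}\label{eq:energy}
\intT|\widehat{G^0}|^2/w_n\le C\int_{\mathbb R}L^2(1+L|\theta|)^{-4}|\theta|^{1-a}\,d\theta\le CL^a .
\end{equation}
Since $\nu_nL^{a-1}\to0$, we have $\widehat b(u/L)\to|u|^{3-a}\widehat\phi_1(u)/\psi(0)$. Also $\|b-\beta\|_2\|G^0\|_2\le CL/n\to0$. Parseval's identity and dominated convergence therefore give
\begin{equation}\label{eq:pairing}
\sum_j\beta_jG^0_j\to\lambda:=\frac1{2\pi\psi(0)}\int_{\mathbb R}|u|^{3-a}\,\widehat\phi_1(u)\overline{\widehat\phi_2(u)}\,du .
\end{equation}
The exponent $3-a$ is not an even integer. So, away from the origin, the distributional Fourier transform of $|u|^{3-a}$ is a non-zero multiple of $|t|^{a-4}$. As $\phi_1$ and $\phi_2$ have disjoint supports, $\lambda$ is a non-zero multiple of
\[
\iint\phi_1(s)\phi_2(t)|t-s|^{a-4}\,ds\,dt>0 .
\]
Lemma \ref{lem:dual} with $S=\emptyset$ now gives $\beta'\Sigma\beta\ge cL^{-a}\ge(\log n)^{-2}$, so \eqref{eq:sel} applies.

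\medskip
\noindent{\it Making the test sequence vanish on $S$.} Let $F=\{j\in S:|j|>3\epsilon L\}$. By \eqref{eq:weak} and $L\le C_0\log p$, both $|F\cap[-4L,4L]|$ and $\sum_{j\in F}|j|^{-1}$ have expectation at most $C\eta_n\log p\to0$. So, with probability tending to one, $F$ avoids $[-4L,4L]$ and $\sum_{j\in F}|j|^{-1}\le\epsilon$. We work on this event.

For an integer $s\in(L,2L)$, we have $|j-s|\ge L/2$ on $S$ and $|j-s|\ge|j|/2$ on $F$. Hence
\[
\sum_{j\in S}|j-s|^{-1}\le2\epsilon+\frac{2(6\epsilon L+1)}L\le15\epsilon,\qquad\sum_{j\in S}(j-s)^{-2}\le\frac{30\epsilon}L .
\]
Define
\[
G_t=\sum_{L<s<2L}\phi_2(s/L)K_{t-s}\,\Pi_{S,s}(t).
\]
By Lemma \ref{lem:mult}, $G$ vanishes on $S$. Its transform is supported in $[-\theta_1,\theta_1]$, because $15\epsilon\pi/2=\theta_1/2$. The same lemma gives
\[
|G_t-G^0_t|\le\frac CL\sum_s\phi_2(s/L)(t-s)^2|K_{t-s}| .
\]
Since $K$ decays rapidly, $\|G-G^0\|_\infty\le C/L$ and $\|G-G^0\|_1\le C$. The first bound and \eqref{eq:pairing} give $|\sum_j\beta_jG_j|\ge|\lambda|/2$. The second bound and \eqref{eq:energy} give
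\[
\intT|\widehat G|^2/w_n\le CL^a+C\int_{-\theta_1}^{\theta_1}|\theta|^{1-a}\,d\theta\le CL^a .
\]
Lemma \ref{lem:dual} yields $V(S,\beta)\ge cL_n^{-a}$. \qed

\subsection{Proof of Proposition \ref{prop:pad}}

Put $\tau=A_0(\log p/n)^{1/2}$ and $\ell=n^{1/(2a)}$. On the event \eqref{eq:sand}, $|S|\le C\ell\tau^{-2}\le Cn\ell$. Apply Lemma \ref{lem:ims} with $A=\{j:|\hat r_j|>\tau\}$ and $\zeta=3\tau$. The vector $b_j=(1-\chi_j)\beta_j$ lies in $\BB$, is supported in $S$, and has $\EE(b)\le3\tau+Cn^{-1/2}$. With probability tending to one, all empirical second moments of $(y,\bfx)$ are within $C\tau$ of their expectations. The empirical and population squared errors then differ by at most $C\tau$ throughout $\BB$. Hence $\EE(\hat\beta)\le\EE(b)+C\tau\le C\tau$. \qed

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahmanpour, S., Cahill, J., Casazza, P. G., Jasper, J., and Woodland, L. M. (2014). Phase retrieval and norm retrieval. arXiv:1409.8266.
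\item Bair, E., Hastie, T., Paul, D., and Tibshirani, R. (2006). Prediction by supervised principal components. \emph{J. Amer. Statist. Assoc.}, 101:119--137.
\item Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20:345--356.
\item Cahill, J., Casazza, P. G., and Daubechies, I. (2016). Phase retrieval in infinite-dimensional Hilbert spaces. \emph{Trans. Amer. Math. Soc. Ser. B}, 3:63--76.
\item Casazza, P. G., Ghoreishi, D., Jose, S., and Tremain, J. C. (2017). Norm retrieval and phase retrieval by projections. arXiv:1701.08014.
\item Cycon, H. L., Froese, R. G., Kirsch, W., and Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
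\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. Ser. B}, 70:849--911.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21:364--379.
\item Genovese, C. R., Jin, J., and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080.
\item Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10:971--988.
\item Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. \emph{J. Amer. Statist. Assoc.}, 110:1500--1514.
\item Kazemitabar, S. J., Amini, A. A., and Talwalkar, A. (2019). On the support recovery of marginal regression. arXiv:1903.09488.
\item Ke, Z. T., Jin, J., and Fan, J. (2014). Covariate assisted screening and estimation. \emph{Ann. Statist.}, 42:2202--2242.
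\item Mukhopadhyay, M. and Dunson, D. B. (2019). Targeted random projection for prediction from high-dimensional features. arXiv:1909.05117.
\item Paul, D., Bair, E., Hastie, T., and Tibshirani, R. (2008). ``Preconditioning'' for feature selection and regression in high-dimensional problems. \emph{Ann. Statist.}, 36:1595--1618.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.
\item Tao, T. (2005). An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.}, 12:121--127.
\item Thakur, G. (2011). Reconstruction of bandlimited functions from unsigned samples. \emph{J. Fourier Anal. Appl.}, 17:720--732.
\item Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.}, 37:2178--2201.
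\end{list}
\end{small}

\end{document}
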